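# Universality and optimal depth of cascaded physical neural networks with analytic response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical neural network can be made deep by passing data repeatedly through one fixed system, training only a gain and a bias per channel between passes. Here we determine when such a cascade is universal, for every real-analytic response on $n\ge3$ channels whose Jacobian is invertible somewhere. It is universal if and only if repeated passes mix all channels and the response is not linear-fractional. Universal systems are also efficient in the number of passes. If no entry of the Jacobian or its inverse vanishes identically, then $14K+26n$ passes reproduce, to arbitrary accuracy, any sequence of $K$ dense linear or quadratic neurons acting on $n$ registers. For a bounded operating range, the linear growth in $K$ is optimal. Other universal systems lose at most a factor $n^2$. With more passes per neuron, noise of size $\nu$ causes an error $O(\nu^{1-\theta})$ for any fixed $\theta>0$, with system-dependent constants. The results apply to a modulator, a generic linear scatterer and a camera, and need only one copy of the input.

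---

Most physical systems do not implement the layers of an artificial neural network (ANN). They apply a fixed transformation that is nonlinear and mixes its inputs at the same time. Savinson, Norris, Mishra and Lanthaler [1] named this *multivariate nonlinearity* and found a sharp criterion for sums of such responses to be universal. Their multivariate physical neural networks (mPNNs) are shallow. The number of input copies, in space or time, tends to infinity, and no bound on it is given.

Experiments also use depth, by feeding the output of a physical system into the next pass [2,3]. Depth has been examined for particular wave platforms [4,5]. This raises a general question. Can a given device of fixed size, with no trainable internal couplings, do what a deep ANN does with a comparable number of parameters?

Earlier theory assumes more structure. Theorems for deep narrow ANNs use trainable dense matrices [6,7]. Results on training only gains and biases treat random ReLU networks [8,9]. Others rely on the Fourier matrix [10,11]. Control theory gives general criteria for neural flows [12], and projective vector fields already appear as an exceptional case in a recent one [13]. However, a flow can be run for a short time, which gives maps close to the identity. A physical pass has no such setting. It scrambles all channels, and its inverse is unavailable.

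Here we answer the question for analytic responses. We give a necessary and sufficient criterion for universality, and we show that a fully coupled universal system needs only a constant number of passes per quadratic neuron. We then apply the results to free-space optics and quantify the effect of noise.

## Universality theorem

Let $\sigma$ be the response of a system with $n\ge3$ input and output channels. Throughout, $\sigma$ is real-analytic on a connected domain, and $\det D\sigma$ is not identically zero. A *deep mPNN* with $L$ passes is a map

$$
F=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,\qquad A_t(x)=a_t\odot x+b_t, \tag{1}
$$

where $\odot$ is the element-wise product. Only the vectors $a_t$ and $b_t$ are trainable. There are no copies, sums of channels or skip connections outside $\sigma$.

Draw an arrow $i\to j$ when output $j$ depends on input $i$. We call $\sigma$ *mixing* if, for some $k$, every channel reaches every channel along a path of exactly $k$ arrows. In Supplementary Sections S1–S3 we prove that the networks (1) are universal if and only if $\sigma$ is mixing and is not *linear-fractional*, that is, not of the form

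$$
\sigma(x)=\frac{Mx+b}{c\cdot x+e}. \tag{2}
$$

Geometrically, the second condition says that $\sigma$ bends at least one straight line. A quadratic response can therefore suffice, whereas the shallow criterion of ref. [1] excludes every polynomial.

## Emulation of neural networks

To measure cost, we consider *programs* on $n$ registers. Each instruction is one dense neuron with a residual connection,

$$
x\mapsto x+u\,(w\cdot x+b)\qquad\text{or}\qquad x\mapsto x+u\,(w\cdot x+b)^2\quad\text{with } u\cdot w=0. \tag{3}
$$

These instructions can copy, erase and add registers, and can write the product of two registers into a third.

Every universal system has a *mixing time* $\mu\le(n-1)^2+1$. It equals $1$ when no entry of $D\sigma$ or $(D\sigma)^{-1}$ vanishes identically. We prove that any program of $K$ instructions is a limit of networks (1) with

$$
L\le 14\mu K+26\mu n \tag{4}
$$

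passes. Higher accuracy changes the gains but not $L$.

A neuron and a pass each have about $2n$ parameters. For $\mu=1$ and $K\ge n$, the physical network thus matches the parameter count of the program up to an absolute constant. Conversely, for a bounded operating range, some programs need at least $K/18-2$ passes. A ReLU neuron costs a number of instructions that is logarithmic in the accuracy.

Undoing the scrambling after each neuron would impose $n^2$ conditions, which generally takes of order $n$ passes. We instead keep track of the scrambled coordinate system. A neuron reads along one direction and writes along another, so only these two directions have to be aligned with the hardware. The key lemma shows that $6\mu$ passes always suffice for this.

## Free-space implementation

Let $S$ be a symmetric unitary scattering matrix. An amplitude modulator, the scatterer and a camera give

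$$
\sigma_j(x)=|(Sx)_j|^2. \tag{5}
$$

The cavity of ref. [1], with one input copy and pixel-wise intensity detection, gives up to a constant factor

$$
\sigma_j(x)=\Big|\big[(I-r_{\rm m}T(x)ST(x))^{-1}E\big]_j\Big|^2,\qquad T(x)=\operatorname{diag}(e^{ix_1},\dots,e^{ix_n}). \tag{6}
$$

Here $0<|r_{\rm m}|<1$, and the fixed probe $E$ has no zero entry. For almost every $S$, both systems are universal with $\mu=1$ (Section S4). Neither the scatterer nor the probe is trained.

## Scaling with noise

The construction uses small signals and large gains, so it amplifies noise. Suppose that every pass adds an arbitrary error of size at most $\nu$. With $54\mu n$ passes, any block of $n$ bounded instructions is executed on bounded data with error $O(\nu^{1/4})$.

The system can also cancel its own distortions exactly to any finite order. A larger, but fixed, number of passes per instruction then gives error $O(\nu^{1-\theta})$ for any chosen $\theta>0$ (Section S5). For a bounded response, no exponent above $1$ is possible.

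## Conclusion

Among analytic systems with a somewhere invertible Jacobian, there are exactly two obstructions to deep universality. Every system that avoids them emulates ANNs that fit into its channels, at a cost linear in the number of neurons apart from logarithmic accuracy factors and a final readout step.

These are results on representation. We do not show that gradient descent finds the parameters, that the required dynamic range is polynomial in $n$, or that the emulation saves energy.

---

# Supplementary information

## S1. Universality of deep physical neural networks

### S1.1. Setting and main theorems

Let $n\ge3$, let $U\subset\mathbb R^n$ be open and connected, and let $\sigma:U\to\mathbb R^n$ be real-analytic with $\det D\sigma\not\equiv0$. A *network* on a set of inputs is a map (1) for which every argument of $\sigma$ lies in $U$. In (3) we normalize $|w|=1$.

The graph of a matrix-valued function has an arrow $i\to j$ when its $(j,i)$ entry is not identically zero. Paths may repeat vertices. Thus $\sigma$ is mixing when the graph of $D\sigma$ is primitive. The *mixing time* $\mu$ is the least $k$ such that, in the graphs of both $D\sigma$ and $(D\sigma)^{-1}$, every ordered pair of vertices is joined by a path of length $k$.

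**Theorem T1 (universality).** *The following are equivalent.*

*(a) $\sigma$ is mixing and not linear-fractional.*

*(b) For any $d$ input channels and $m$ output channels with $d+m\le n$, and any compact $\Omega\subset\mathbb R^d$, networks are dense in $C(\Omega;\mathbb R^m)$. Unused inputs are set to zero.*

*(c) Networks are dense in $L^q([0,1]^n;\mathbb R^n)$ for one, or equivalently every, $q\in[1,\infty)$.*

**Theorem T2 (number of passes).** *Assume condition (a). Then $\mu\le(n-1)^2+1$, and the following hold.*

*(i) Every program of $K$ instructions is, on every compact set, a uniform limit of networks with at most $14\mu K+26\mu n$ passes. If only one output is read, $14\mu K+6\mu$ passes suffice. The arguments of $\sigma$ can be confined to any given compact box $V\subset U$ with nonempty interior.*

*(ii) For every such $V$ and every $K\ge5$, some program of at most $K$ instructions has an output that is not a uniform limit on $[0,1]^n$ of networks confined to $V$ with fewer than $K/18-2$ passes.*

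We use two groups of standard facts.

* A strongly connected graph is either primitive or has at least two cyclic classes, with every arrow leading from one class to the next. In a primitive graph on $n$ vertices, all pairs are joined by paths of every length $k\ge(n-1)^2+1$ [14].
* Sets defined by polynomials and by analytic functions restricted to compact boxes form an o-minimal structure. Definable maps do not increase dimension, and $\dim(\overline X\setminus X)<\dim X$ for nonempty definable $X$ [15]. In particular, if the closure of a semialgebraic subset of a semialgebraic manifold has an interior point, so does the subset.

### S1.2. Necessity of the criterion

Suppose (a) fails. We claim that there are channels $i\ne i'$ and $j$ with the following property. For every network $F$, the output $F_j$ is weakly monotone on all segments parallel to $e_i$, or on all segments parallel to $e_{i'}$.

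If the graph is not strongly connected, choose $i\neq j$ with no path from $i$ to $j$. Then $\partial_iF_j=0$ by the chain rule. If it is strongly connected but not primitive, choose $i,i'$ in different cyclic classes. Then $\partial_iF_j\equiv0$ or $\partial_{i'}F_j\equiv0$. If $\sigma$ is linear-fractional, then along any segment each state has the form $(\alpha+t\beta)/(\gamma+t\eta)$ with a nonvanishing scalar denominator, by induction over the passes. Its components are monotone in $t$. This proves the claim.

The function $(t-\frac12)^2$ has positive $L^1([0,1])$ distance from the monotone functions, because its mean on the middle third is below its means on both outer thirds. Hence $F_j$ stays a fixed $L^1$ distance from $(x_i-\frac12)^2+(x_{i'}-\frac12)^2$ on the unit square, whatever the other coordinates. So (c) fails, and (b) fails with $d=2$, $m=1$. ∎

### S1.3. Choice of an operating point

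From now on we assume (a). We will twice use the following observation.

> (∗) If a homogeneous polynomial map $P$ has $P(v)\in\mathbb Rv$ for all $v$, then $P(v)=r(v)v$ for a homogeneous polynomial $r$.

Indeed, $v_iP_j=v_jP_i$ shows that $v_i$ divides $P_i$, with a quotient independent of $i$.

For $p\in U$ with $J=D\sigma(p)$ invertible, write

$$
s(\xi):=\sigma(p+\xi)-\sigma(p)=J\big(\xi+Q(\xi)\big)+O(|\xi|^3), \tag{S1}
$$

where $Q$ is homogeneous and quadratic. The map $s$ costs one pass.

**Lemma L1.** *There is a dense set of points $p$ at which:*

1. *$J$ is invertible, and $J$ and $J^{-1}$ have the same graphs as $D\sigma$ and $(D\sigma)^{-1}$;*
2. *$Q(v)\notin\mathbb Rv$ for some $v$;*
3. *$\nabla\det D\sigma(p)\ne0$, unless $\det D\sigma$ is constant.*

*Proof.* A nonzero analytic function is nonzero on a dense open set. It therefore suffices to show that $D\sigma(x)v\wedge D^2\sigma(x)[v,v]$ is not identically zero. This is a classical fact of projective geometry, and we include the argument.

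Suppose it vanishes, and work on a ball where $D\sigma$ is invertible. By (∗), there are analytic functions $\lambda_i$ with

$$
\partial_i\partial_j\sigma=\lambda_i\,\partial_j\sigma+\lambda_j\,\partial_i\sigma.
$$

Put $m_{ik}=\partial_k\lambda_i-\lambda_i\lambda_k$. Differentiating again gives

$$
\partial_k\partial_i\partial_j\sigma=m_{ik}\,\partial_j\sigma+m_{jk}\,\partial_i\sigma+2\big(\lambda_i\lambda_j\partial_k\sigma+\lambda_j\lambda_k\partial_i\sigma+\lambda_k\lambda_i\partial_j\sigma\big).
$$

For $i\ne k$, symmetry of third derivatives yields $2m_{ik}\,\partial_i\sigma=m_{ii}\,\partial_k\sigma+m_{ki}\,\partial_i\sigma$. Thus $m_{ii}=0$ and $m_{ki}=2m_{ik}$. Exchanging $i$ and $k$ shows that all $m_{ik}$ vanish.

Hence $\partial_k\lambda_i$ is symmetric, and $\lambda=-\nabla\log h$ for a positive function $h$. Now $\partial_i\partial_kh=-m_{ik}h=0$ and $\partial_i\partial_j(h\sigma)=0$. Both $h$ and $h\sigma$ are affine, and this identity extends to $U$ by analyticity. If $h$ had a zero in $U$, every component of $h\sigma$ would be a constant multiple of $h$, making $\sigma$ constant. So $\sigma$ has the form (2), a contradiction. ∎

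We fix such a point $p$, in the interior of $V$ if a box is prescribed.

## S2. Linear control by element-wise gains

A *word of length $L$* is a product $D_LJD_{L-1}\cdots JD_0$ with invertible real diagonal matrices $D_t$. A vector or matrix is *full* if it has no zero entry. Quotients of vectors are taken element-wise.

**Lemma L2.** *We have $\mu\le(n-1)^2+1$, and there is a word $B$ of length $\mu$ such that $B$ and $B^{-1}$ are full.*

*Proof.* Suppose the graph of $J^{-1}$ is not primitive. Then $J^{-1}$ preserves a proper nonzero coordinate subspace, or cyclically permutes at least two complementary coordinate subspaces. The same then holds for $J$, contrary to mixing. This gives the bound on $\mu$.

An entry of $JD_{\mu-1}J\cdots D_1J$ is a sum over paths of length $\mu$. Different paths give different monomials in the diagonal entries, so it is a nonzero polynomial. The same applies to the inverse, in the reciprocal entries. Generic diagonals make all these entries nonzero. ∎

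### S2.1. Steering two directions

We say that an invertible matrix $W$ *carries* the pair $(v,w)$ to $(Wv,W^{-\mathrm T}w)$. This preserves $v\cdot w$. The next lemma shows that short words have no other invariant.

**Lemma L3 (steering).** *Let $v,w,v',w'$ be nonzero vectors with $v\cdot w=v'\cdot w'$. Some word of length $6\mu$ carries $(v,w)$ to $(v',w')$. If the pairs range over compact sets, the diagonal factors and their inverses can be chosen uniformly bounded.*

*Proof.* Let $c=v\cdot w$. We show that three factors $B$, interlaced with invertible diagonals, carry $(v,w)$ to

$$
\big(e_1,\ (c,1,\dots,1)\big). \tag{S2}
$$

We use only that $B$ and $B^{-1}$ are full. The same statement therefore holds for $B^{-1}$ and $(v',w')$, and inverting that product completes the word.

For a generic diagonal $D$, both $BDv$ and $B^{-\mathrm T}D^{-1}w$ are full. At the cost of one factor $B$, we may thus assume that $v$ and $w$ are full.

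Let $\beta=B^{-1}e_1$. For $z$ such that $z$ and $Bz$ are full, set

$$
W_z=B\operatorname{diag}\!\Big(\frac{\beta}{Bz}\Big)B\operatorname{diag}\!\Big(\frac zv\Big).
$$

Then $W_zv=e_1$. The $k$th entry of $W_z^{-\mathrm T}w$ is

$$
w^{\mathrm T}W_z^{-1}e_k=\sum_{j,l}w_jv_j\,(M_k)_{jl}\,\frac{z_l}{z_j},\qquad M_k=B^{-1}\operatorname{diag}(\kappa)B,\quad \kappa=\frac{B^{-1}e_k}{\beta}. \tag{S3}
$$

For $k=1$ this equals $c$.

Let $k\ne1$. The entries of $\kappa$ are not all equal, since the columns of $B^{-1}$ are independent. If $M_k$ were diagonal, then $\operatorname{diag}(\kappa)B=BM_k$ and the fullness of $B$ would give $\kappa_i=(M_k)_{jj}$ for all $i,j$. So $M_k$ has a nonzero off-diagonal entry. Its monomial $z_l/z_j$ occurs only once in (S3), and (S3) is not identically zero.

For generic $z$, the entries (S3) are therefore nonzero for all $k\ne1$. A final diagonal with first entry $1$ gives (S2).

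The same $D$ and $z$ work for all nearby pairs, and the other diagonals depend continuously on the pair. Compactness gives the uniform bounds. ∎

Below we write

$$
Z=\operatorname{diag}(1,\delta,\dots,\delta).
$$

A matrix that carries $(e_1,e_1)$ to itself is block diagonal with blocks of sizes $1$ and $n-1$. It therefore commutes with $Z$.

### S2.2. Arbitrary matrices

The next lemma undoes the accumulated scrambling at the end of a program. For the Fourier matrix and complex diagonals, factorizations of length $O(n)$ are due to ref. [10].

**Lemma L4.** *Every invertible matrix is a word of length $26\mu n$. On compact subsets of $\mathrm{GL}_n(\mathbb R)$, the diagonal factors and their inverses can be chosen uniformly bounded.*

*Proof.* By Lemma L3, choose a word $W$ of length $6\mu$ such that $H=WB$ carries $(e_1,e_1)$ to itself. Given $u$ with $u_1=0$, put $\Delta=\operatorname{diag}(Bu/Be_1)$, so that $B^{-1}\Delta Be_1=u$. As $\delta\to0$,

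$$
Z^{-1}W(I+\delta\Delta)BZ=H\big(I+\delta Z^{-1}B^{-1}\Delta BZ\big)\longrightarrow H(I+ue_1^{\mathrm T}).
$$

Multiplying on the left by $\operatorname{diag}(t,1,\dots,1)$ and taking limits removes the restriction on $u_1$. Thus $H(I+ue_1^{\mathrm T})$ is a limit of words of length $7\mu$ for every $u$, with $H$ independent of $u$.

Set $G_0=I$. Given $G_{j-1}$, choose a word $W_j$ of length $6\mu$ such that $W_jG_{j-1}$ carries $(e_j,e_j)$ to $(e_1,e_1)$. Put $G_j=HW_jG_{j-1}$. For every $u$,

$$
G_j(I+ue_j^{\mathrm T})G_{j-1}^{-1}=H\big(I+(W_jG_{j-1}u)e_1^{\mathrm T}\big)W_j
$$

is a limit of words of length $13\mu$. Consequently, every matrix

$$
G_n(I+u^{(n)}e_n^{\mathrm T})\cdots(I+u^{(1)}e_1^{\mathrm T})
$$

lies in the closure of the set $X$ of words of length $13\mu n$. By Gauss–Jordan elimination, these include $G_nM^{-1}$ whenever the leading principal minors of $M$ are nonzero. So $X$ is dense.

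Since $X$ is semialgebraic, it has an interior point. It is the union of the compact sets $X_A$, $A\in\mathbb N$, of words whose diagonal entries have modulus in $[1/A,A]$. By Baire's theorem, some $X_A$ contains a nonempty open set $\mathcal O$.

For each invertible $M$, the open set $M\mathcal O^{-1}$ meets $X$. The open sets $g\mathcal O$ with $g\in X$ therefore cover $\mathrm{GL}_n(\mathbb R)$, and finitely many cover any compact subset. ∎

## S3. Proofs of the emulation and universality theorems

A family of networks, indexed by small $\delta>0$ and with a fixed number of passes, *executes* a map if it agrees with it up to $O(\delta)$ on every bounded set. We require this even when each pass is perturbed by an arbitrary error of norm at most $\delta^4$.

With such perturbations, (S1) gives $\delta^{-2}s(\delta^2\xi)=J\xi+O(\delta^2)$. A fixed word of length $L$ is therefore reproduced by $L$ passes with error $O(\delta^2)$. This small-signal device is standard for scalar activations [6].

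### S3.1. One neuron

**Lemma L5.** *There are an invertible matrix $H_*$ and a nonzero vector $u_*\perp e_1$ such that $7\mu+1$ passes execute $\xi\mapsto H_*(\xi+\xi_1^2u_*)$.*

*Proof.* The condition $Q(v)\notin\mathbb Rv$ is open, so it holds for a full vector $v$. The word $W_0=\operatorname{diag}(v/Be_1)B$ maps $e_1$ to $v$. Hence $q=W_0^{-1}Q(v)$ is not a multiple of $e_1$. By Lemma L3, choose a word $W_1$ of length $6\mu$ such that $H_*=W_1JW_0$ carries $(e_1,e_1)$ to itself.

Apply, in order, the maps $Z$, $W_0$, $\delta^{-1}s(\delta\,\cdot)$, $W_1$ and $Z^{-1}$. After the first two, the state is

$$
y=W_0Z\xi+O(\delta^2)=\xi_1v+O(\delta).
$$

After the third, it is

$$
J\big(y+\delta Q(y)\big)+O(\delta^2)=JW_0\big(Z\xi+\delta\xi_1^2q\big)+O(\delta^2).
$$

Since $H_*$ commutes with $Z$, the final state is

$$
H_*\big(\xi+\xi_1^2\,\delta Z^{-1}q\big)+O(\delta)=H_*(\xi+\xi_1^2u_*)+O(\delta),
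$$

where $u_*=(0,q_2,\dots,q_n)\ne0$. ∎

We store the register vector $x$ as the physical state $Gx$, where the invertible matrix $G$ is called the *frame*.

**Proposition P1.** *For every instruction $\varphi$ and frame $G$, there is a frame $G'$ such that at most $14\mu$ passes execute $G'\circ\varphi\circ G^{-1}$.*

*Proof.* A translation is a bias in any frame and costs no pass. Conjugating by $x\mapsto x+bw$, we may assume $b=0$. We may also assume $u\ne0$.

Let $\varphi$ be quadratic. Since $u\cdot w=0=u_*\cdot e_1$, there is a word $W$ of length $6\mu$ such that $WG$ carries $(u,w)$ to $(u_*,e_1)$. In the frame $WG$, the instruction reads $\xi\mapsto\xi+\xi_1^2u_*$. Apply Lemma L5 and take $G'=H_*WG$. The cost is $13\mu+1$ passes.

Let $\varphi$ be linear. With $c=u\cdot w$ and $v=w-(u-cw)/2$, direct multiplication gives

$$
I+uw^{\mathrm T}=\big(I-(2+c)ww^{\mathrm T}\big)\big(I-2vw^{\mathrm T}\big).
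$$

Each factor has the form $I-tv'w^{\mathrm T}$ with $v'\cdot w=1$. In $6\mu$ passes, move to a frame that carries $(v',w)$ to $(e_1,e_1)$. There the factor is the element-wise gain $\operatorname{diag}(1-t,1,\dots,1)$. The cost is $12\mu$ passes. ∎

### S3.2. Proof of Theorem T2

*Part (i).* Start with $G=I$ and apply Proposition P1 to each instruction. All maps involved are Lipschitz on bounded sets, so the total error is $O(\delta)$. Remove the final frame by Lemma L4.

If only register $j$ is read, use Lemma L3 instead to reach a frame that carries $(e_j,e_j)$ to itself. Channel $j$ then holds register $j$. In both cases, all arguments of $\sigma$ tend to $p$ as $\delta\to0$.

*Part (ii).* Let $k=\lfloor(K-2)/3\rfloor$ and $x'=(x_1,\dots,x_{n-2})$. Consider the polynomials

$$
\prod_{j=1}^k(1+w_j\cdot x'),\qquad w_j\in\mathbb R^{n-2}. \tag{S4}
$$

Call the other two registers $y$ and $z$. Two instructions set $y=1$ and $z=0$. Two more add

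$$
\tfrac14(y+1+w_j\cdot x')^2-\tfrac14(y-1-w_j\cdot x')^2=y\,(1+w_j\cdot x')
$$

to $z$, and one erases $y$. Repeating this with the roles of $y$ and $z$ exchanged computes (S4) in $3k+2\le K$ instructions.

By unique factorization, the family (S4) has dimension $k(n-2)$. Fix finitely many points of the cube whose values determine polynomials of degree at most $k$. The value vectors at these points of $L$-pass networks confined to $V$ form a definable set of dimension at most $2n(L+1)$. The same bound holds after including shorter networks and taking the closure.

If this closure contains the value vectors of all of (S4), then $2n(L+1)\ge k(n-2)\ge kn/3$. Hence $L\ge k/6-1>K/18-2$. ∎

### S3.3. Sufficiency in Theorem T1

Let $\mathcal C$ be the set of continuous maps $\mathbb R^n\to\mathbb R^n$ that are uniform limits of networks on every compact set. It is closed under composition and locally uniform limits. By Theorem T2 it contains all programs, and hence all affine maps.

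Every shear

$$
x\mapsto x+u\,(w\cdot x)^\ell,\qquad u\cdot w=0,\quad\ell\ge1, \tag{S5}
$$

is a program of invertible instructions with $b=0$. To see this, we use the commutator argument behind Derksen's theorem [16]. The product $x_1x_3$ is a difference of two squares, and the four updates

$$
x_3\leftarrow x_3+x_1^\ell,\quad x_2\leftarrow x_2+x_1x_3,\quad x_3\leftarrow x_3-x_1^\ell,\quad x_2\leftarrow x_2-x_1x_3
$$

add $x_1^{\ell+1}$ to $x_2$. Induction and linear changes of coordinates give (S5).

Powers of linear forms span the polynomials. By Weierstrass approximation, $\mathcal C$ contains every map that adds to one register a continuous function of the others. Statement (b) follows by extending the target continuously to $\mathbb R^d$, writing its components into $m$ unused registers, and permuting.

For (c) we use an encode–decode construction, as in ref. [7]. It suffices to treat a continuous target $f$. Divide $[0,1]^n$ into small congruent cubes indexed by $\alpha$. Choose vectors $y^\alpha$, with distinct first coordinates, such that $|f-y^\alpha|\le\varepsilon$ on cube $\alpha$. Shrink the cubes concentrically to disjoint closed cubes $C_\alpha$ of total measure at least $1-\eta$.

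Number their distinct projections onto the first $n-1$ coordinates. Let $\psi$ be continuous and equal to $2i$ on the $i$th projection. Then $x_n+\psi(x_1,\dots,x_{n-1})$ maps the $C_\alpha$ to disjoint compact intervals $I_\alpha$. Choose continuous functions $\chi_1,\dots,\chi_n$, bounded by $Y=\max_\alpha|y^\alpha|$, with

$$
\chi_1=y^\alpha_1\ \text{ on } I_\alpha,\qquad \chi_j(y_1^\alpha)=y_j^\alpha\quad(j\ge2).
$$

Now perform three steps:

1. Add $\psi$ to $x_n$, and erase the other registers.
2. Add $\chi_1(x_n)$ to $x_1$, and erase $x_n$.
3. Add $\chi_j(x_1)$ to $x_j$ for each $j\ge2$.

The resulting map lies in $\mathcal C$, equals $y^\alpha$ on $C_\alpha$, and has all components bounded by $Y$. Letting $\eta\to0$ and then $\varepsilon\to0$ proves (c). ∎

### S3.4. ReLU networks

**Corollary C1.** *Assume condition (a). Consider a feedforward ReLU network with $N$ neurons and $\Gamma$ layers, whose widths, including input and output, are at most $\omega\le(n-4)/2$. Let its weights, biases and inputs be bounded by $A\ge1$, and put $\Lambda=(2A\omega)^{3\Gamma}$. For $0<\varepsilon<1$, a deep mPNN approximates it uniformly within $\varepsilon$ using $O\big(\mu(N\log(\Lambda/\varepsilon)+n)\big)$ passes, with an absolute implied constant.*

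*Proof.* For $|t|\le1$, use the Newton–Schulz iteration $z_0=t$, $z_{k+1}=z_k(3-z_k^2)/2$. For $0<t<1$, each step multiplies $z_k/(1-z_k)$ by

$$
\frac{3-z_k^2}{2-z_k-z_k^2}\ge\frac32.
$$

By symmetry and continuity, $0\le|t|-tz_k\le(2/3)^k$ on $[-1,1]$. So $(t+tz_k)/2$ approximates $\max(t,0)$ within $(2/3)^k$. It has modulus at most $|t|$ and takes $O(k)$ instructions on four scratch registers.

Keep two consecutive layers in the other $2\omega$ registers. All pre-activations are at most $A(2A\omega)^\Gamma$ in modulus, and we rescale by this bound. Activation errors grow by a total factor of at most $(2A\omega)^\Gamma$. The output error is thus at most $\Lambda(2/3)^k$. Choose $k$ to make this at most $\varepsilon/2$, and apply Theorem T2. ∎

## S4. Universality of the optical systems

**Theorem T3.** *Let $n\ge3$ and $S=\exp(iX)$. Fix $0<|r_{\rm m}|<1$ and a full vector $E\in\mathbb C^n$. For Lebesgue-almost every real symmetric $X$, the responses (5) and (6) satisfy $\det D\sigma\not\equiv0$ and condition (a), with $\mu=1$.*

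*Proof.* The determinant, entries and cofactors of $D\sigma$ are real-analytic in $(X,x)$. By Fubini's theorem, it suffices to show that each is nonzero somewhere, and then to exclude the form (2).

For (5), take $S=I-2vv^{\mathrm T}=\exp(i\pi vv^{\mathrm T})$ with a generic real unit vector $v$. Then $S=S^{-1}$ is full. For generic $x$, both $D\sigma=2\operatorname{diag}(Sx)S$ and its inverse are full.

For (6), put $z_j=e^{ix_j}$ and $g_j=(1-r_{\rm m}z_j^2)^{-1}$. At $X=0$ we have $\sigma_j=|g_jE_j|^2$, so $D\sigma$ is diagonal and generically invertible. This handles the determinant and the diagonal entries of $D\sigma$ and its inverse.

For $k\ne j$, take $X=\tau(e_je_k^{\mathrm T}+e_ke_j^{\mathrm T})$. Then $D\sigma$ is diagonal apart from one $2\times2$ block, and

$$
\sigma_j=|g_j|^2\Big(|E_j|^2+2\tau\operatorname{Re}\big(ir_{\rm m}\overline{E_j}E_k\,z_j\,z_kg_k\big)\Big)+O(\tau^2).
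$$

The function $z_kg_k$ is nonconstant in $x_k$, and the phase $z_j$ is free. Hence $\partial_k\sigma_j\ne0$ for generic $x$ and small $\tau\ne0$. Inverting the block shows that the $(j,k)$ entry of $(D\sigma)^{-1}$ is also nonzero.

Finally, the components of a linear-fractional map are monotone along lines. This is impossible for a nonconstant map that is even, like (5), or periodic in each variable, like (6). ∎

## S5. Networks with noise

Suppose that each pass adds an arbitrary error of norm at most $\nu$. Call an instruction *$R$-bounded* if $|u|\le R$ and $|b|\le R$.

**Theorem T4.** *Assume condition (a), and fix $R\ge2$ and $0<\theta<1$. There are $L=L(\sigma,\theta)$ and constants $C,\nu_0>0$, depending only on $\sigma,R,\theta$, such that the following hold on $\{|x|\le R\}$ for $0<\nu\le\nu_0$.*

*(i) Every program of at most $n$ $R$-bounded instructions is reproduced within $C\nu^{1/4}$ by a noisy network with at most $54\mu n$ passes.*

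*(ii) Every $R$-bounded instruction is reproduced within $C\nu^{1-\theta}$ by a noisy network with at most $L$ passes.*

*Proof of (i).* Split any quadratic instruction with $0<|u|<1$ into two, with output vectors $u+u/|u|$ and $-u/|u|$. All pairs to be steered in Proposition P1 then lie in compact sets. By Lemma L3 and induction over the at most $2n$ instructions, the frames lie in a compact subset of $\mathrm{GL}_n(\mathbb R)$.

Lemmas L3 and L4 bound all diagonal factors that do not depend on $\delta$. The $O(\delta)$ estimate in Section S3.2 is therefore uniform over the programs. Take $\delta=\nu^{1/4}$. ∎

For (ii) we cancel the distortions of the hardware exactly.

**Proposition P2.** *Let $k\ge2$, and let $h$ be analytic near $0$ with $h(0)=0$ and constant nonzero Jacobian determinant. Some network satisfies $F(x)=h(x)+O(|x|^{k+1})$ near $0$.*

*Proof.* Let $\mathcal G$ be the Lie group of degree-$k$ Taylor polynomials of invertible germs fixing $0$, under truncated composition. For $g\in\mathcal G$, let $\operatorname{jac}(g)$ be the Taylor polynomial of degree $k-1$ of $\log(\det Dg/\det Dg(0))$. After truncation,

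$$
\operatorname{jac}(f\circ g)=\operatorname{jac}(f)\circ g+\operatorname{jac}(g). \tag{S6}
$$

Let $\mathcal G_0=\{\operatorname{jac}=0\}$. Put $\mathcal H=\mathcal G_0$ if $\det D\sigma$ is constant, and $\mathcal H=\mathcal G$ otherwise.

Let $\mathcal S_L\subset\mathcal H$ be the semialgebraic set of Taylor polynomials of $D_L\circ s\circ\cdots\circ s\circ D_0$, with invertible diagonals $D_t$. The set $\mathcal T=\bigcup_L\overline{\mathcal S_L}$, with closures taken in $\mathcal H$, is closed under composition.

*Step 1: $\mathcal T$ contains $\mathrm{GL}_n(\mathbb R)$ and all shears (S5).* These are programs of invertible instructions with $b=0$. The networks constructed for such a program in Section S3 define elements of a single $\mathcal S_L$. Without noise, the error estimates also hold on complex balls, since $s$ is analytic. By Cauchy's formula, the Taylor coefficients converge.

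*Step 2: $\mathcal G_0\subset\mathcal T$.* This step follows Anick and Andersén [17]. We first show that the fields $u(w\cdot x)^\ell$ with $u\perp w$ span the divergence-free homogeneous fields of degree $\ell$.

A linear functional $\Phi$ on homogeneous fields satisfies $\Phi(u(w\cdot x)^\ell)=u\cdot P(w)$ for a homogeneous polynomial map $P$. If it vanishes whenever $u\perp w$, then $P(w)=r(w)w$ by (∗). Let $\Phi'$ be the functional on forms of degree $\ell-1$ with $\Phi'((w\cdot x)^{\ell-1})=r(w)/\ell$. Then $\Phi=\Phi'\circ\operatorname{div}$ on all fields $u(w\cdot x)^\ell$, and hence everywhere. This proves the spanning claim.

If $g\in\mathcal G_0$ has the form $x+E_\ell(x)+O(|x|^{\ell+1})$, with $E_\ell$ homogeneous of degree $2\le\ell\le k$, then $\operatorname{div}E_\ell=0$. Composing with finitely many shears removes $E_\ell$. By induction, every element of $\mathcal G_0$ is a product of a linear map and shears.

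*Step 3: $\mathcal T$ contains a dense open subset of $\mathcal H$.* Only the case $\mathcal H=\mathcal G$ remains. Then $\phi_0=\operatorname{jac}(s)$ has nonzero gradient at $0$, by Lemma L1.

Any polynomial $\phi$ with $\phi(0)=0$ and $\nabla\phi(0)\ne0$ is the first component of a germ $g_\phi$ that fixes $0$ and has constant nonzero Jacobian determinant. Indeed, suppose $\partial_1\phi(0)\ne0$, after permuting variables. Use the local coordinates $y=(\phi,x_2,\dots,x_n)$, and then replace $y_2$ by $\int_0^{y_2}(\partial_1\phi)^{-1}\,dy_2$, with the integrand expressed in terms of $y$.

Let $f\in\mathcal G$ be such that $\phi=\operatorname{jac}(f)$ has nonzero gradient at $0$. Such $f$ form a dense open set. With $g=g_{\phi_0}^{-1}\circ g_\phi\in\mathcal G_0$, equation (S6) gives $\operatorname{jac}(s\circ g)=\phi_0\circ g=\phi$. Hence $f\circ(s\circ g)^{-1}\in\mathcal G_0$, and $f\in\mathcal T$.

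*Step 4: exactness.* By Baire's theorem, some $\overline{\mathcal S_L}$ has an interior point in $\mathcal H$. Being semialgebraic, $\mathcal S_L$ contains a nonempty open set $\mathcal O\subset\mathcal H$. The union of all $\mathcal S_{L'}$ is dense, so one of them meets $h\mathcal O^{-1}$. The Taylor polynomial of $h$ therefore lies in $\mathcal S_{L'+L}$. ∎

*Proof of Theorem T4(ii).* Choose $k\ge2$ with $2/(k+1)\le\theta$. Proposition P2 gives two fixed networks

$$
F_1(x)=Jx+O(|x|^{k+1}),\qquad F_2(x)=x+x_1^2e_2+O(|x|^{k+1}).
$$

Near $0$, noise changes their outputs by $O(\nu)$. With $Y=\operatorname{diag}(\delta,\delta^2,\dots,\delta^2)$, their noisy versions satisfy, on bounded sets,

$$
\delta^{-1}F_1(\delta x)=Jx+O(\delta^k+\nu\delta^{-1}),
$$

$$
Y^{-1}F_2(Yx)=x+x_1^2e_2+O(\delta^{k-1}+\nu\delta^{-2}).
$$

For $\delta=\nu^{1/(k+1)}$, both errors are $O(\nu^{1-\theta})$.

By the singular value decomposition, a linear instruction consists of two orthogonal matrices, a bounded diagonal and a translation. After the splitting in part (i), a quadratic instruction is conjugate to $x+x_1^2e_2$ by a translation, an orthogonal matrix and a scalar in $[1,R]$. Lemma L4 writes all orthogonal matrices as words of fixed length with uniformly bounded factors.

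Replace each factor $J$, and the quadratic shear, by the networks above. The number of passes depends only on $\sigma$ and $\theta$, and the error is uniformly $O(\nu^{1-\theta})$. ∎

**Remark R1.** If $\sigma$ is bounded on its operating range, a network with at least one pass needs a final gain bounded away from zero to approximate a nonconstant output. Noise in the last pass then causes a worst-case error of at least a constant times $\nu$. The exponent in (ii) is therefore optimal up to the arbitrary $\theta$.

**Remark R2.** An oscillation argument in the spirit of ref. [18] separates cascading from the summation of ref. [1]. The Chebyshev polynomial $T_{2^K}$ is the $K$th iterate of $t\mapsto2t^2-1$. By Theorem T4(ii) and its proof, a cascade approximates it within $1/4$ on $[-1,1]$ using $O(K)$ passes, gains $2^{O(K)}$ and noise level $2^{-O(K)}$.

In contrast, consider a sum $\sum_jc_j\sigma_{i_j}(a_jt+b_j)$ whose arguments stay in a compact box $V\subset U$. Each response extends boundedly to one fixed Bernstein ellipse, so its $M$th Chebyshev coefficient is at most $Ce^{-cM}$. An approximation within $1/4$ must have coefficient at least $1/2$ at $M=2^K$. Hence $\sum_j|c_j|\ge e^{c2^K}/(2C)$, which is doubly exponential in $K$.
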